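\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\range}{\mathrm{range}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\Worc}{W_{\mathrm{oracle}}}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\opn}{\lVert}{\rVert_{\mathsf{op}}}
\DeclarePairedDelimiter{\fro}{\lVert}{\rVert_{\mathsf{F}}}
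\DeclarePairedDelimiter{\ip}{\langle}{\rangle}

\title{Solving Inverse Problems with Deep ReLU Networks: Gradient Descent with Weight Decay Succeeds Where Global Minimizers Fail}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network trained to invert underdetermined linear measurements can fit its training set in many ways. Weight decay is expected to select a fit that exploits the low-dimensional structure of the signals. Laus et al.\ proved this for deep linear networks and signals in a subspace, and left open the case of ReLU networks and unions of subspaces. We treat that case at every depth $L\ge3$, and find that minimizing the regularized loss and running gradient descent on it have opposite outcomes. For signals in an $s$-dimensional subspace, \emph{every} global minimizer, for \emph{every} strength of weight decay, is essentially no better than the zero map until the number of samples reaches $s^{L-1}$, up to logarithms. The exponent is correct to within one, and similar lower bounds hold with biases, noise augmentation or residual connections. In contrast, gradient descent on the same loss, at polynomial width and stopped in an explicit time window, learns an accurate and robust inverse from $O(s\log s)$ samples. On a union of subspaces, its sensitivity to noise is governed by the dimension of their span, whereas without weight decay it is governed by the ambient dimension. With two or more ReLU layers, it also inverts unions of subspaces for which no linear inverse exists.
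\end{abstract}

\section{Introduction}

Neural networks are routinely trained to recover a signal $x\in\R^d$ from measurements $y=Ax\in\R^m$ with $m\le d$. Recovery is possible only because the signals have low-dimensional structure, and the network must find this structure from examples $(x^i,y^i)$, $i=1,\dots,n$. The usual training objective is
\begin{equation}\label{eq:loss}
\cL_\lambda(\theta)=\frac1{2n}\sum_{i=1}^n\norm{f_\theta(y^i)-x^i}^2+\frac\lambda2\norm\theta^2,
\qquad \norm\theta^2=\sum_{\ell=1}^L\fro{W_\ell}^2,
\end{equation}
where $f_\theta$ is a network with weight matrices $\theta=(W_1,\dots,W_L)$.

Laus, Parkinson, Charisopoulos, Krahmer and Willett~\cite{laus} studied \eqref{eq:loss} for linear networks and signals in an unknown subspace. There the global minimizer is accurate and robust to noise when $\lambda$ is small, and they proved that gradient descent attains the same two properties after a prescribed number of steps. Their experiments suggest that weight decay also helps ReLU networks on unions of subspaces, and they asked which structures such networks can adapt to.

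We study this question for the networks
\begin{equation}\label{eq:net}
f_\theta(y)=W_L\,\phi_{L-1}\bigl(W_{L-1}\cdots\phi_1(W_1y)\bigr),\qquad L\ge3,
\end{equation}
with hidden width $N$. Each $\phi_\ell$ is the identity or the ReLU $u\mapsto(u)_+$, and $\phi_{L-1}$ is the ReLU. We write $\nu$ for the number of ReLU layers. The experiments of~\cite{laus} use $\nu=1$, and a standard ReLU network has $\nu=L-1$. The signals are independent copies of
\begin{equation}\label{eq:model}
x=R_jz,\qquad j\sim(\pi_1,\dots,\pi_k),\qquad z\sim\mathrm{Unif}(\mathbb S^{s-1}),
\end{equation}
where $j$ and $z$ are independent, $\pi_j>0$, $s\ge2$, and the unknown matrices $R_j\in\R^{d\times s}$ have orthonormal columns. We prove the following.
\begin{enumerate}
\item Global minimization of \eqref{eq:loss} needs a number of samples that is exponential in the depth. With fewer samples, a typical signal is far from every output of a minimizer on inputs of the relevant size (Theorem~\ref{thm:min}). For one subspace, the threshold lies between $s^{L-1}$ and $s^L$, up to logarithms (Proposition~\ref{prop:upper}).
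\item Gradient descent on \eqref{eq:loss} does not have this problem. Suppose that $A$ is nearly isometric on the $D$-dimensional span of the signals and that their covariance is well conditioned. Then $O(D\log D)$ samples suffice at every fixed depth, and the network is uniformly close to the linear oracle of~\cite{laus} (Theorem~\ref{thm:gd}(a)).
\item With two ReLU layers, gradient descent inverts every union of subspaces whose images under $A$ intersect pairwise only at the origin, even if $ks\gg m$ (Theorem~\ref{thm:gd}(b)). One ReLU layer cannot do so.
\item Weight decay is what makes the trained network robust. It reduces the leading noise term from order $\sigma\sqrt d$ to order $\sigma\sqrt D$ (Corollary~\ref{cor:robust}).
\end{enumerate}
The success of gradient descent with weight decay on ReLU networks therefore cannot be explained by viewing it as an approximate minimizer of \eqref{eq:loss}.

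The first result has a short explanation. The penalty $\norm\theta^2$ bounds the metric entropy of the set of outputs of the network. Reconstructing the signals requires entropy of order $s$. A deep network can instead pass a short code for the training index through its middle layers, at a cost of roughly $L(nD)^{1/L}$. Whenever this cost is much smaller than $s$, a minimizer has too few distinct outputs to generalize.

\subsection{Related work}

\paragraph{Minimizers of the regularized loss.}
The closest work is that of Jacot~\cite{jacot}. He showed that on a fixed training set the minimizers become approximately rank one as $L\to\infty$, and so underestimate the rank of the target. He also reported that gradient descent did not find these solutions in experiments. Our comparison networks use the idea, found in~\cite{jacot,timor}, of interpolating through a narrow bottleneck and then rebalancing the layers. We show that the effect occurs already at depth three, that it forces an essentially trivial test error, and that gradient descent provably avoids it. Shallow networks behave differently: their minimizers can recover planted linear models from linearly many samples~\cite{wang}.

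\paragraph{Gradient descent for nonlinear networks.}
Tinaz, Xie and Soltanolkotabi~\cite{tinaz} prove that two ReLU neurons trained without weight decay learn a scalar linear function of Gaussian inputs. Melamed, Yehudai and Vardi~\cite{melamed} show for two-layer classifiers that the initial weights cause sensitivity orthogonal to a data subspace, and that regularization reduces it.

Our analysis takes place in the tangent kernel regime~\cite{ntk}, and our estimates at initialization follow the methods of~\cite{als,arora}. The evolution of homogeneous networks under weight decay is described by Lewkowycz and Gur-Ari~\cite{lewk} at infinite width, by Lyu et al.~\cite{lyu} for large initializations, and by Kim~\cite{kim} in terms of the current tangent kernel. We prove a version for discrete steps and fan-in initialization that is uniform over all inputs. We then show that the resulting predictor solves the inverse problem.

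\paragraph{Expressivity.}
Bamberger, Heckel and Krahmer~\cite{bhk} showed that bias-free networks with one ReLU layer cannot recover sparse vectors, while networks with two ReLU layers can. Their positive result concerns the existence of weights. Theorem~\ref{thm:gd}(b) is a counterpart for trained weights.

\subsection{Notation and basic constructions}

We write $\norm\cdot$ for the Euclidean norm of vectors and tensors, and $\hat y=y/\norm y$. Let
\[
\cS=\sum_{j=1}^k\range(R_j),\qquad D=\dim(A\cS)\le\min\{m,ks\},\qquad \Sigma=\E[yy^\T],
\]
and let $\kappa$ be the condition number of $\Sigma$ on $A\cS$. Let $A_j=AR_j$, let $P_j$ be the projection onto $\range(A_j)$, and let $\mu=\max_{i\ne j}\opn{P_iP_j}$, with $\mu=0$ if $k=1$. The test error is
\[
\Err(f)=\bigl(\E\norm{f(Ax)-x}^2\bigr)^{1/2},
\]
so the zero map has error $1$. The constants $c,C$ and those hidden by $\lesssim$ and $O(\cdot)$ depend only on $L$, unless they are declared absolute.

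\section{Main results}

We use the analogues of the two assumptions in~\cite{laus}.

\begin{assumption}[Restricted isometry]\label{as:rip}
For all $i,j$ and all $x\in\range(R_i)+\range(R_j)$,
\begin{equation}\label{eq:rip}
0.9\norm x^2\le\norm{Ax}^2\le1.1\norm x^2 .
\end{equation}
\end{assumption}

\begin{assumption}[Initialization]\label{as:init}
The initial weights are independent centered Gaussians, with variance $1/m$ in $W_1(0)$ and variance $1/N$ in the other layers.
\end{assumption}

If \eqref{eq:rip} holds on all of $\cS$, there is a linear inverse. As in~\cite{laus}, we then set $\Worc=R(AR)^\dagger$, where the columns of $R$ are an orthonormal basis of $\cS$.

Our first theorem concerns the minimizers of \eqref{eq:loss}.

\begin{theorem}[Global minimizers fail]\label{thm:min}
There is an absolute constant $C$ with the following property. Let Assumption~\ref{as:rip} hold, let $\gamma\in(0,1/2)$, $n\ge3$ and $N\ge Cn$, and suppose that
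\begin{equation}\label{eq:few}
nD\le\gamma^2\left(\frac{\gamma s}{CL\log^2n}\right)^{L}.
\end{equation}
With probability at least $1-n^2e^{-s/32}$ over the training set, for every $\lambda>0$ and every $\theta$ with $\cL_\lambda(\theta)\le2\inf\cL_\lambda$, a new signal $x$ satisfies
\begin{equation}\label{eq:fail}
\Pb\Bigl\{\inf_{\norm y\le2}\norm{f_\theta(y)-x}\ge1-2\gamma\Bigr\}\ge1-e^{-\gamma s/4}.
\end{equation}
\end{theorem}

The infimum includes the input $y=Ax$. For one subspace and fixed $L$ and $\gamma$, condition \eqref{eq:few} allows $n$ of order $s^{L-1}/\log^{2L}s$. The exponent cannot be raised beyond $L$.

\begin{proposition}\label{prop:upper}
Suppose that \eqref{eq:rip} holds on $\cS$, $N\ge2D$ and $n\ge3$. With probability at least $1-\delta$, for every $\lambda>0$, every global minimizer of \eqref{eq:loss} satisfies
\[
\E\min\{1,\norm{f_\theta(Ax)-x}^2\}\lesssim\lambda D+\frac{D^L\log^3(n/\delta)}{n}.
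\]
\end{proposition}

The failure also persists under common changes to the model.

\begin{proposition}\label{prop:ext}
Theorem~\ref{thm:min} remains true in each of the following settings.
\begin{enumerate}
\item[(i)] The network has unpenalized biases, $L\ge4$, and $\phi_1$ is the ReLU. The data term is any nonnegative loss that vanishes when $f_\theta(y^i+\epsilon)=x^i$ for all $i$ and all $\norm\epsilon\le0.1$. Condition \eqref{eq:few} is replaced by $n^6\le\gamma^2(\gamma s/(CL))^L$.
\item[(ii)] The network consists of a linear layer, $M\ge2$ residual blocks $h\mapsto h+V_\ell(U_\ell h)_+$, and another linear layer. All hidden widths are at least $Cn$, and all matrices are penalized. Condition \eqref{eq:few} is replaced by $CM^2n^{4/(M-1)}\log n\le\gamma^2s$.
\end{enumerate}
\end{proposition}

Setting (i) covers augmentation by bounded noise and adversarial training. At a suitable depth proportional to $s$, it allows $n$ to be exponential in $s$.

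We now turn to gradient descent, with one step size for all layers:
\begin{equation}\label{eq:gd}
\theta(t+1)=\theta(t)-\eta\nabla\cL_\lambda(\theta(t)).\tag{\texttt{GD}}
\end{equation}
Gradients are computed by backpropagation, with the derivative of the ReLU at $0$ set to $0$. We write $f_t=f_{\theta(t)}$.

\begin{theorem}[Gradient descent succeeds]\label{thm:gd}
Let Assumptions~\ref{as:rip} and~\ref{as:init} hold, let $\gamma,\delta\in(0,0.1]$, and let
\begin{equation}\label{eq:params}
N\ge\left(\frac{Cndm}{\delta}\right)^{C_0},\qquad 0<\eta\le\frac m{LN},\qquad 0<\lambda\le1,\qquad T=\frac{\log N}{30L\eta\lambda},
\end{equation}
where $C_0$ is an absolute constant. With probability at least $1-\delta$ over the data and the initialization, the following hold at every step $t\in[T,3T/2]$.
\begin{enumerate}
\item[(a)] Suppose that \eqref{eq:rip} holds on $\cS$ and $n\ge C\gamma^{-2}\kappa D\log(n/\delta)$. Then $\Err(f_t)\le\gamma$, and for all $y\in\R^m$,
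\begin{equation}\label{eq:uniform}
\norm{f_t(y)-\Worc y}\le\gamma_*\norm y,\qquad
\gamma_*=\begin{cases}\gamma,&\nu=1,\\ \gamma+C\sqrt{\kappa/s},&\nu\ge2.\end{cases}
\end{equation}
\item[(b)] Suppose that $\nu\ge2$ and $k\mu^{2p+1}\le1/2$ for an integer $p\ge0$. Let $B^2=k(9s)^{p+1}$ and $n\ge C\gamma^{-2}B^2\log(n/\delta)$. Then $\Err(f_t)\le\gamma$. More generally, for all $\rho\in[0,1]$,
\[
\Bigl(\E\sup_{\norm\epsilon\le\rho}\norm{f_t(Ax+\epsilon)-x}^2\Bigr)^{1/2}\le\gamma+CB\sqrt\rho .
\]
\end{enumerate}
\end{theorem}

For $k=1$ we have $D=s$ and $\kappa\le11/9$. Taking $\delta=1/s$ in the two theorems gives the separation.

\begin{corollary}
Fix $L\ge3$ and $\gamma\le0.1$, and let $k=1$. In the setting of Theorem~\ref{thm:gd} with $\delta=1/s$, suppose that
\[
C's\log s\le n\le c's^{L-1}/\log^{2L}s,
\]
where $c',C'$ depend only on $L$ and $\gamma$. With probability tending to one as $s\to\infty$, gradient descent has test error at most $\gamma$ throughout $[T,3T/2]$, while every global minimizer of the same loss has test error at least $1-3\gamma$.
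\end{corollary}

\begin{remark}[A problem with no linear inverse]\label{rem:nonlinear}
Take $k$ equally likely, mutually orthogonal subspaces with $d=ks$. Let $A$ have independent $\cN(0,1/m)$ entries, with $m=Cs(s+\log k)$. With high probability, its isometry constant on every pair of subspaces is $O(\sqrt{(s+\log k)/m})$ \cite[Theorem 4.6.1]{versh}. Hence Assumption~\ref{as:rip} holds and $\mu\le(9s)^{-1/2}$. The least $p$ with $(9s)^{p+1/2}\ge2k$ gives $B^2\lesssim k^2s^{3/2}$, so part (b) needs only polynomially many samples.

If $\nu=1$, on the other hand, then $f_\theta(y)-f_\theta(-y)=2Fy$ with $F=W_L\cdots W_1/2$. This is the obstruction found in~\cite{bhk}. Since $x$ is symmetric, every choice of weights has
\[
\Err(f_\theta)^2\ge\fro{FA-I}^2/d\ge1-m/d,
\]
which tends to $1$ as $k\to\infty$.
\end{remark}

\begin{remark}[Scope]
Like the guarantee in~\cite{laus}, Theorem~\ref{thm:gd} concerns a finite horizon of order $\log N/(\eta\lambda)$. It says nothing about later times. The exponent $C_0$ is large and we have not optimized it. The step size contains a factor $1/N$ because \eqref{eq:gd} acts on the weights themselves, without rescaling them to unit variance.
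\end{remark}

\section{Robustness to noisy test data}

Although the training data are noiseless, weight decay determines how the trained network responds to noise.

\begin{corollary}\label{cor:robust}
In the setting of Theorem~\ref{thm:gd}(a), fix a unit vector $x\in\cS$ and let $y=Ax+\epsilon$ with $\epsilon\sim\cN(0,\sigma^2I_m)$. With probability at least $1-\delta$, for all $t\in[T,3T/2]$,
\begin{equation}\label{eq:robust}
\bigl(\E_\epsilon\norm{f_t(y)-x}^2\bigr)^{1/2}\le\gamma_*\sqrt{1.1+\sigma^2m}+1.1\,\sigma\sqrt D .
\end{equation}
If instead $\lambda=0$, then for every $t\ge0$, with probability at least $1/3$ over the data, the initialization and the noise,
\begin{equation}\label{eq:nonrobust}
\norm{f_t(y)-x}\ge c\,\sigma\sqrt{d\,(1-D/m)}-N^{-1/100}\norm y .
\end{equation}
\end{corollary}

For example, let $\sigma^2=1/m$, so that the noise is as strong as the signal, and let $D\ll m\ll d$. The error is $O(\gamma_*+\sqrt{D/m})$ with weight decay and at least of order $\sqrt{d/m}$ without it.

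\begin{proof}
\emph{Upper bound with weight decay.} We have $\Worc y-x=\Worc\epsilon$ and $\fro{\Worc}^2\le D/0.9$. Combine this with \eqref{eq:uniform}.

\emph{Lower bound without weight decay.} Let $y'$ be the reflection of $y$ across $A\cS$. It has the same law and norm as $y$, and the same inner products with every $y^i$. Put $Q=N^{1/100}$. By Theorem~\ref{thm:general}(ii) and Lemma~\ref{lem:sep} below,
\[
\norm{f_t(y)-f_t(y')}\ge\norm{f_0(y)-f_0(y')}-Q^{-8}\norm y .
\]
Given the initial hidden layers, $f_0(y)-f_0(y')$ is Gaussian with covariance $\norm{h-h'}^2I_d/m$. Here $h,h'$ are the normalized last hidden layers defined in Section~\ref{sec:init}. Lemmas~\ref{lem:kernel}(i) and~\ref{lem:init} give
\[
\norm{h-h'}^2\ge c\norm{y-y'}^2-CQ^{-49}\norm y^2 .
\]
These two estimates hold together with probability at least $1-\delta\ge0.9$. Moreover, $\norm{y-y'}^2$ is distributed as $4\sigma^2\chi^2_{m-D}$. Each of the two $\chi^2$ variables is at least a small constant times its mean with probability $0.95$. So with probability at least $0.8$, the distance $\norm{f_t(y)-f_t(y')}$ is at least twice the right side of \eqref{eq:nonrobust}. In that case $y$ or $y'$ satisfies \eqref{eq:nonrobust}. By symmetry, $y$ does so with probability at least $0.4$.
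\end{proof}

\section{Generalization of Theorem~\ref{thm:gd} and proof}

Let $\Gamma_1(y,y')=\ip{y,y'}$. For a centered Gaussian pair $(u,u')$ whose covariance is given by $\Gamma_\ell$ at $(y,y')$, put
\[
\Gamma_{\ell+1}(y,y')=\E\,\phi_\ell(u)\phi_\ell(u'),\qquad
\dot\Gamma_\ell(y,y')=\E\,\phi_\ell'(u)\phi_\ell'(u'),\qquad
\Theta=\sum_{\ell=2}^L\Gamma_\ell\prod_{j=\ell}^{L-1}\dot\Gamma_j .
\]
This is the tangent kernel without its first-layer term, which is negligible under Assumption~\ref{as:init}. Define the Gram matrix and the kernel interpolant by
\[
K=[\Theta(y^i,y^j)]_{i,j},\qquad \bar f(y)=\sum_{i,j}\Theta(y,y^i)(K^{-1})_{ij}\,x^j .
\]
The next theorem does not use the signal model.

\begin{theorem}\label{thm:general}
Fix any training set with $\norm{x^i}=1$, $0.9\le\norm{y^i}^2\le1.1$ and $K\succeq\lambda_0I$, where $0<\lambda_0\le1$. Let Assumption~\ref{as:init} hold, let $0<\eta\le m/(LN)$, and suppose that
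\begin{equation}\label{eq:Q}
Q:=N^{1/100}\ge Cndm/\lambda_0 .
\end{equation}
Each of the following holds with probability at least $1-e^{-Q}$.
\begin{enumerate}
\item[(i)] If $0<\lambda\le1$, then $\norm{f_t(y)-\bar f(y)}\le\norm y/Q$ for all $y\in\R^m$ and $t\in[T,3T/2]$.
\item[(ii)] Let $\lambda=0$, and fix $y,y'$ with equal norms and equal inner products with every $y^i$. Then for all $t$,
\[
\norm{f_t(y)-f_t(y')-f_0(y)+f_0(y')}\le Q^{-8}\norm y .
\]
\end{enumerate}
\end{theorem}

Steps 1 and 2 below prove Theorem~\ref{thm:general}. Step 3 analyzes $\bar f$ and deduces Theorem~\ref{thm:gd}.

\subsection{Preliminary derivations}

Let $\cH$ be the reproducing kernel Hilbert space of $\Theta$, and let $\Theta_y=\Theta(\cdot,y)$. The following facts are proved in Appendix~\ref{app:init}.

\begin{lemma}\label{lem:kernel}
We have $\Theta(y,y')=\norm y\norm{y'}\sum_{p\ge0}a_p\ip{\hat y,\hat y'}^p$, where $a_p\ge0$ and $\sum_pa_p\le(L-1)/2$. Moreover:
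\begin{enumerate}
\item[(i)] $a_1\gtrsim1$, and $\Gamma_L(y,y')-c\ip{y,y'}$ is a positive semidefinite kernel.
\item[(ii)] If $\nu=1$, then $a_p=0$ for odd $p\ge3$. If $\nu\ge2$, then $a_p\gtrsim3^{-p}$ for odd $p$.
\item[(iii)] If $n$ vectors of norm at least $1/2$ have pairwise cosines at most $1-\tau$ in absolute value, their Gram matrix under $\Theta$ is at least $c(\tau/\log(2n))^{5/2}I$. The same holds, with $c$ absolute, for the kernel $\E\ip{g,y}_+\ip{g,y'}_+$, where $g$ is standard Gaussian.
\item[(iv)] $\norm{\Theta_y-\Theta_{y'}}_\cH^2\lesssim\norm{y-y'}$ whenever $\norm y,\norm{y'}\le3$.
\end{enumerate}
\end{lemma}

The expansion gives the feature map $y\mapsto(\sqrt{a_p}\,\norm y\,\hat y^{\otimes p})_{p\ge0}$. Hence, for tensors $F_p$ of order $p$,
\begin{equation}\label{eq:rkhs}
\Bigl\lVert y\mapsto\norm y\sum_p\ip{F_p,\hat y^{\otimes p}}\Bigr\rVert_\cH^2\le\sum_p\frac{\norm{F_p}^2}{a_p}.
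\end{equation}

\begin{lemma}\label{lem:sep}
Under Assumption~\ref{as:rip}, with probability at least $1-\delta/3$ we have $K\succeq c(\delta/n)^{13}I$. On this event, the width condition in \eqref{eq:params} implies \eqref{eq:Q} and $e^{-Q}\le\delta/3$.
\end{lemma}

\begin{proof}
Condition on $y^i$ and on the subspace index $l$ of another sample $y^j=A_lz$. Suppose that the sine of the angle between $y^i$ and $y^j$ is at most $\tau$. Applying $A_l^\dagger$ shows that $z$ is within $2\tau$ of the span of $A_l^\dagger y^i$. Since $s\ge2$, this has probability $O(\tau)$. By a union bound, all the sines exceed $c\delta/n^2$ with probability at least $1-\delta/3$. Now apply Lemma~\ref{lem:kernel}(iii) with $\tau=c\delta^2/n^4$.
\end{proof}

\subsection{Properties at initialization}\label{sec:init}

Put $G_1=\sqrt{m/N}\,W_1(0)$ and $G_\ell=W_\ell(0)$ for $\ell\ge2$. All these matrices have $\cN(0,1/N)$ entries. Let $h_0(y)=y$ and $h_\ell=\phi_\ell(G_\ell h_{\ell-1})$, so that $f_0=\sqrt{N/m}\,G_Lh_{L-1}$. For any weights $\vartheta$, let
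\[
J_\vartheta(y)=\sqrt{m/N}\;\partial f_\vartheta(y)/\partial\vartheta
\]
be the normalized backpropagation Jacobian. Let $\mathcal B$ be the Euclidean ball of radius $Q^{-40}$ around $\theta(0)$.

\begin{lemma}\label{lem:init}
Let $Q\ge Cdm$, and fix unit vectors $y,y'$. With probability at least $1-e^{-cQ^2}$,
\[
\max_\ell\opn{G_\ell}\le3,\qquad \norm{f_0(y)}\lesssim Q\sqrt d,\qquad
|\ip{h_{L-1}(y),h_{L-1}(y')}-\Gamma_L(y,y')|\lesssim Q^{-49},
\]
and for all $\vartheta,\vartheta'\in\mathcal B$,
\[
\opn{J_\vartheta(y)}\lesssim1,\qquad
\opn{J_\vartheta(y)J_{\vartheta'}(y')^\T-\Theta(y,y')I_d}\lesssim Q^{-11}.
\]
\end{lemma}

The proof is in Appendix~\ref{app:init}. Let $\mathcal M$ consist of a $1/N$-net of the unit sphere of size at most $(3N)^m$, the vectors $\hat y^i$, and, for part (ii), the vectors $\hat y,\hat y'$. Then $\log|\mathcal M|\lesssim Q\log Q$. So with probability at least $1-e^{-Q}$, Lemma~\ref{lem:init} holds for all pairs in $\mathcal M$. We work on this event in Steps 1 and 2. By homogeneity in the input, the estimates also apply at the points $y^i$.

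\subsection{Step 1: The rescaled weights stay near their initial values}

Put $q=1-\eta\lambda$, $\beta=q^L$ and $\vartheta_t=q^{-t}\theta(t)$. The network is homogeneous of degree $L$ in its weights, so $f_t=\beta^tf_{\vartheta_t}$. Let $r_t\in\R^{nd}$ stack the residuals $r_t^i=f_t(y^i)-x^i$. Then \eqref{eq:gd} becomes
\begin{equation}\label{eq:step}
\vartheta_{t+1}-\vartheta_t=-\sqrt{\frac mN}\,\frac{\eta_t}{\beta^{t+1}}\sum_iJ_{\vartheta_t}(y^i)^\T r_t^i,
\qquad \eta_t:=\frac{\eta N}{mn}\,q^{(2L-2)t+L-1}.
\end{equation}
Since $\opn K\le\operatorname{tr}K\le0.55\,nL$, the step size condition gives
\begin{equation}\label{eq:stable}
\eta_t\opn K\le0.55\,q^{L-1}\le\beta .
\end{equation}
Let $S_t=\sum_{j<t}\eta_j\beta^{-j-1}\norm{r_j}$.

\begin{lemma}\label{lem:stay}
If $\beta^t\ge Q^{-6}$, then $\vartheta_t\in\mathcal B$ and $\sqrt n\,S_t\lesssim Q^2+Q\beta^{-t}$.
\end{lemma}

\begin{proof}
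The claim is trivial at $t=0$. Suppose that $\vartheta_0,\dots,\vartheta_t\in\mathcal B$ and $\beta^{t+1}\ge Q^{-6}$.

For $j<t$, consider the segment from $\vartheta_j$ to $\vartheta_{j+1}$. Along it, every preactivation is continuous and piecewise polynomial. Backpropagation gives the correct derivative except at finitely many points, because a preactivation that vanishes on an interval has derivative zero there. Integrating along the segment and using \eqref{eq:step} and Lemma~\ref{lem:init}, we get
\begin{equation}\label{eq:fun}
f_{j+1}(y)=\beta f_j(y)-\eta_j\sum_i\bigl(\Theta(y,y^i)I_d+E_{j,i}(y)\bigr)r_j^i,
\qquad\opn{E_{j,i}(y)}\lesssim Q^{-11},
\end{equation}
for $y\in\mathcal M$ and at the training inputs.

At the training inputs, the matrices $E_{j,i}$ form a block matrix of norm $O(nQ^{-11})\le\lambda_0/2$. Together with \eqref{eq:stable}, this gives
\begin{equation}\label{eq:res}
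\norm{r_{j+1}}\le\bigl(\beta-\eta_j\lambda_0/2\bigr)\norm{r_j}+(1-\beta)\sqrt n .
\end{equation}
Dividing by $\beta^{j+1}$ and summing over $j<t$ yields
\[
\beta^{-t}\norm{r_t}+\frac{\lambda_0}2S_t\le\norm{r_0}+\sqrt n\,\beta^{-t}.
\]
By \eqref{eq:stable}, $\eta_t/\beta\le1/\lambda_0$, so $S_{t+1}\le S_t+\beta^{-t}\norm{r_t}/\lambda_0$. Also $\norm{r_0}\lesssim Q\sqrt{nd}$. Therefore
\[
\sqrt n\,S_{t+1}\le\frac{2\sqrt n}{\lambda_0}\bigl(\norm{r_0}+\sqrt n\,\beta^{-t}\bigr)\lesssim Q^2+Q\beta^{-t}\lesssim Q^7 .
\]
Finally, \eqref{eq:step} gives $\norm{\vartheta_{t+1}-\vartheta_0}\lesssim\sqrt{m/N}\,\sqrt n\,S_{t+1}\lesssim Q^{-42}$. Hence $\vartheta_{t+1}\in\mathcal B$.
\end{proof}

\subsection{Step 2: Weight decay removes the initial function}

Suppose that $\beta^t\ge Q^{-6}$. Unrolling \eqref{eq:fun} produces vectors $c^i\in\R^d$, independent of $y$, such that
\begin{equation}\label{eq:unroll}
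\Bigl\lVert f_t(y)-\beta^tf_0(y)-\sum_i\Theta(y,y^i)c^i\Bigr\rVert
\lesssim Q^{-11}\beta^t\sqrt n\,S_t\lesssim Q^{-9}
\end{equation}
on $\mathcal M$ and at the training inputs. If $\lambda=0$, then $\beta=1$, and \eqref{eq:unroll} holds for all $t$. The kernel sum takes the same value at the two points of part (ii), so that part follows.

Now let $\lambda>0$ and $t\in[T,3T/2]$. Since $e^{-1.1\eta\lambda}\le q\le e^{-\eta\lambda}$, we have $Q^{-6}\le\beta^t\le Q^{-3}$. The sequence $\eta_j$ is decreasing, so induction on \eqref{eq:res} gives
\[
\norm{r_t}\le\beta^t\norm{r_0}+\frac{2(1-\beta)\sqrt n}{\lambda_0\eta_t}\lesssim Q^{-2}\sqrt{nd}.
\]
For the last inequality we used $1-\beta\le L\eta$ and $\eta_t\ge\eta N\beta^{2t+1}/(mn)$.

Evaluating \eqref{eq:unroll} at the training inputs shows that the kernel sum interpolates the values $x^i$ up to a stacked error of norm $O(Q^{-2}\sqrt{nd})$. The kernel interpolant of stacked values $v$ has norm at most $\norm v/\sqrt{\lambda_0}$ in $\cH^d$. Hence, for $y\in\mathcal M$,
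\[
\norm{f_t(y)-\bar f(y)}\lesssim\beta^t\norm{f_0(y)}+Q^{-2}\sqrt{nd/\lambda_0}+Q^{-9}\lesssim Q^{-3/2}.
\]
The map $f_t$ is $O(\sqrt N)$-Lipschitz because $\vartheta_t\in\mathcal B$. By Lemma~\ref{lem:kernel}(iv), $\bar f$ is $\frac12$-H\"older on the sphere with constant $O(\sqrt{n/\lambda_0})$. The bound therefore extends from the net to the sphere, and by homogeneity to $\R^m$. This proves Theorem~\ref{thm:general}.\qed

\subsection{Step 3: The interpolant solves the inverse problem}

By Lemma~\ref{lem:sep} and Theorem~\ref{thm:general}(i), with probability at least $1-2\delta/3$ we have $\norm{f_t(y)-\bar f(y)}\le\norm y/Q$ for all $y$. The conditions on $n$ give $1/Q\le\gamma/4$. It thus suffices to prove the claims of Theorem~\ref{thm:gd} for $\bar f$, with $\gamma/2$ in place of $\gamma$.

We use the following result~\cite[Lemma 3.6]{rudi}. Let $\mathcal C$ and $\mathcal C_n$ be the population and empirical second moment operators of a random vector in the unit ball of a Hilbert space. If $9\log(n/\delta)/n\le\xi\le\opn{\mathcal C}$, then $\mathcal C+\xi I\preceq2(\mathcal C_n+\xi I)$ with probability at least $1-\delta$.

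Apply this to a multiple of $\Theta_{Ax}$. With probability at least $1-\delta/3$,
\begin{equation}\label{eq:zeros}
\E\,g(Ax)^2\le\xi\norm g_\cH^2\quad\text{for all $g\in\cH$ vanishing at $y^1,\dots,y^n$},
\qquad\xi=\frac{C\log(n/\delta)}n .
\end{equation}
(If $\xi$ exceeds the norm of the second moment operator, \eqref{eq:zeros} is trivial.)

Suppose that $f^*\in\cH^d$ satisfies $f^*(Ax)=x$ for all signals. For $e\in\R^d$, the function $\ip{e,\bar f}$ is the orthogonal projection of $\ip{e,f^*}$ onto the span of the $\Theta_{y^i}$. Applying \eqref{eq:zeros} to each coordinate of $f^*-\bar f$ gives
\begin{equation}\label{eq:risk}
\norm{\bar f}_{\cH^d}\le\norm{f^*}_{\cH^d},\qquad\Err(\bar f)\le\sqrt\xi\,\norm{f^*}_{\cH^d}.
\end{equation}

\paragraph{Proof of part (a).}
Take $f^*=\Worc$. By \eqref{eq:rkhs}, $\norm{f^*}_{\cH^d}^2\lesssim D$, so \eqref{eq:risk} bounds the test error.

For the uniform bound, fix a unit vector $e$ and put
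\[
v=\Worc^\T e\in A\cS,\qquad g=\ip{e,f^*-\bar f},\qquad \alpha(y)=\ip{\Sigma^\dagger v,y}/a_1 .
\]
Expectations below are over $y=Ax$. Let $f_\alpha=\E[\alpha(y)\Theta_y]$. By orthogonality and \eqref{eq:zeros},
\[
\norm g_\cH^2=\ip{g,\ip{v,\cdot}-f_\alpha}_\cH+\E[\alpha g]
\le\norm g_\cH\Bigl(\norm{\ip{v,\cdot}-f_\alpha}_\cH+\sqrt{\xi\,\E\alpha^2}\Bigr).
\]
Since $\operatorname{tr}\Sigma\ge0.9$, we have $\E\alpha^2\lesssim\kappa/\opn\Sigma\lesssim\kappa D$.

Expand $f_\alpha$ by Lemma~\ref{lem:kernel}. The terms of even degree vanish, because $\alpha$ is odd and $y$ is symmetric. The term of degree one is exactly $\ip{v,\cdot}$. By \eqref{eq:rkhs},
\begin{equation}\label{eq:tail}
\norm{\ip{v,\cdot}-f_\alpha}_\cH^2\le\sum_{p\ge3\text{ odd}}a_p\bigl\lVert\E[\alpha(y)\norm y\,\hat y^{\otimes p}]\bigr\rVert^2 .
\end{equation}
If $\nu=1$, the right side is zero.

In general, let $\zeta$ be the supremum of $\E\ip{F,\norm y\hat y^{\otimes3}}^2$ over unit tensors $F$. Write $\hat y^{\otimes p}=\hat y^{\otimes3}\otimes\hat y^{\otimes(p-3)}$, and apply Cauchy--Schwarz for each coordinate of the second factor. This bounds every squared norm in \eqref{eq:tail} by $\zeta\,\E\alpha^2$.

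To estimate $\zeta$, let $U$ be a symmetric tensor of order three on $\R^s$, and let $w$ be standard Gaussian. Then
\[
\E\ip{U,w^{\otimes3}}^2=6\norm U^2+9\sum_i\Bigl(\sum_jU_{ijj}\Bigr)^2\le15s\norm U^2 .
\]
Since $\E\norm w^6\ge s^3$, it follows that $\E\ip{U,z^{\otimes3}}^2\le15\norm U^2/s^2$. By symmetrization this holds for every $U$. Using $\opn{A_j}^2\le1.1$ and $\sum_j\pi_jA_jA_j^\T=s\Sigma$, we obtain
\[
\zeta\lesssim\frac1{s^2}\sup_F\sum_j\pi_j\norm{(A_j^\T)^{\otimes3}F}^2
\lesssim\frac1{s^2}\sup_F\sum_j\pi_j\norm{(A_j^\T\otimes I\otimes I)F}^2=\frac{\opn\Sigma}s .
\]
So \eqref{eq:tail} is $O(\kappa/s)$. Altogether,
\[
\norm g_\cH\lesssim\sqrt{\xi\kappa D}+\mathbf 1\{\nu\ge2\}\sqrt{\kappa/s}.
\]
Since $|g(y)|\lesssim\norm g_\cH\norm y$ on all of $\R^m$ and $e$ was arbitrary, \eqref{eq:uniform} follows.

\paragraph{Proof of part (b).}
We construct an exact inverse in $\cH^d$. Let $\mathcal E_j=\range(A_j)^{\otimes(2p+1)}$. The block Gram matrix of these $k$ subspaces has identity blocks on the diagonal, and its other blocks have norm at most $\mu^{2p+1}$. It is therefore at least $I/2$. Consequently, for any $F_j\in\mathcal E_j$ there is a tensor $F$ whose projection onto each $\mathcal E_j$ is $F_j$, with $\norm F^2\le2\sum_j\norm{F_j}^2$.

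For each standard basis vector $e$ of $\R^d$, apply this with
\[
F_j=\bigl((R_jA_j^\dagger)^\T e\bigr)\otimes P_j^{\otimes p},
\qquad\text{and set}\qquad
\ip{e,f^*(y)}=\norm y\,\ip{F,\hat y^{\otimes(2p+1)}} .
\]
On $\range(A_j)$ we have $f^*(y)=R_jA_j^\dagger y$, so $f^*(Ax)=x$ for all signals. Also $\fro{P_j}^2=s$ and $\fro{R_jA_j^\dagger}^2\le s/0.9$. By \eqref{eq:rkhs} and Lemma~\ref{lem:kernel}(ii),
\[
\norm{f^*}_{\cH^d}^2\lesssim3^{2p+1}ks^{p+1}\le B^2 .
\]
Now \eqref{eq:risk} bounds the test error. Together with Lemma~\ref{lem:kernel}(iv), it also gives $\norm{\bar f(Ax+\epsilon)-\bar f(Ax)}\lesssim B\norm\epsilon^{1/2}$ for $\norm\epsilon\le1$. This completes the proof of Theorem~\ref{thm:gd}.\qed

\section{Proof of Theorem~\ref{thm:min}}\label{sec:min}

All constants in this section are absolute. The spherical cap bound~\cite[Lemma 2.2]{ball}, applied on each subspace, gives
\begin{equation}\label{eq:cap}
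\Pb\{\ip{x,v}\ge u\}\le e^{-su^2/2}\qquad\text{for every unit vector $v$ and $0\le u<1$.}
\end{equation}
So with probability at least $1-n^2e^{-s/32}$, we have $|\ip{x^i,x^j}|\le1/4$ for all $i\ne j$. Applying \eqref{eq:rip} to $x^i\pm x^j$ then gives
\begin{equation}\label{eq:incoh}
0.9\le\norm{y^i}^2\le1.1,\qquad|\ip{y^i,y^j}|\le0.35\quad(i\ne j).
\end{equation}
We assume \eqref{eq:incoh} from now on.

\subsection{Step 1: Small weights give few distinct outputs}

The next lemma combines Sudakov's inequality with the classical fact that covering numbers multiply under composition. We cover the outputs of one network, and the bound does not depend on the width.

\begin{lemma}\label{lem:range}
For every network \eqref{eq:net}, with or without biases, and every $\gamma\in(0,1)$, the set $\{f_\theta(y):\norm y\le2\}$ can be covered by $\exp(C\gamma^{-2/L}\norm\theta^2)$ balls of radius $\gamma$.
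\end{lemma}

\begin{proof}
Sudakov's inequality~\cite[Section 7.4]{versh} states that a set of Gaussian width $w$ can be covered by $\exp(Cw^2/\varepsilon^2)$ balls of radius $\varepsilon$. The image of the unit ball under a matrix $W$ has Gaussian width $\E\norm{W^\T g}\le\fro W$. Translations and $1$-Lipschitz maps send a ball into a ball of the same radius. Hence layer $\ell$ maps any ball of radius $\rho$ into a union of at most $\exp(C\fro{W_\ell}^2/\varepsilon^2)$ balls of radius $\varepsilon\rho$. Apply this to the $L$ layers in turn, with $\varepsilon=(\gamma/2)^{1/L}$.
\end{proof}

\begin{lemma}\label{lem:miss}
If $\{f_\theta(y):\norm y\le2\}$ can be covered by $e^{\gamma s/4}$ balls of radius $\gamma$, then \eqref{eq:fail} holds.
\end{lemma}

\begin{proof}
By \eqref{eq:cap} and a union bound, with probability at least $1-e^{-\gamma s/4}$ every center $v$ satisfies $\ip{x,v}\le\sqrt\gamma\,\norm v$. Then
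\[
\norm{x-v}^2\ge1-2\sqrt\gamma\,\norm v+\norm v^2\ge1-\gamma .
\]
So $x$ is at distance at least $\sqrt{1-\gamma}-\gamma\ge1-2\gamma$ from every ball.
\end{proof}

\subsection{Step 2: Small weights suffice to fit the training set}

\begin{lemma}\label{lem:code}
For some $r\lesssim\log n$, there are matrices $Z\in\R^{r\times m}$, $U\in\R^{4(n+1)\times r}$ and $V\in\R^{d\times4(n+1)}$ such that $V(UZy^i)_+=x^i$ for all $i$, and
\[
\fro Z^2\le4\min\{D,n\},\qquad\fro U^2\le18r,\qquad\fro V^2\lesssim n\log^{5/2}n .
\]
\end{lemma}

\begin{proof}
Let $r=\lceil C\log n\rceil$. Let $Z$ be a matrix with $\cN(0,1/r)$ entries, composed with the projection onto the span of the $y^i$. By Markov's inequality and the Johnson--Lindenstrauss lemma, with positive probability $Z$ satisfies the stated bound and changes every $\ip{y^i,y^j}$ by at most $0.05$. Fix such a $Z$. By \eqref{eq:incoh}, the codes $z^i=Zy^i$ have norm at least $1/2$ and pairwise cosines at most $1/2$ in absolute value.

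By Lemma~\ref{lem:kernel}(iii) and the law of large numbers, there are finitely many $w_l\in\R^r$ with
\[
\sum_l\norm{w_l}^2\le2r,\qquad
\Bigl[\sum_l\ip{w_l,z^i}_+\ip{w_l,z^j}_+\Bigr]_{i,j}\succeq c(\log n)^{-5/2}I .
\]
We reduce their number by the theorem of Batson, Spielman and Srivastava~\cite{bss}. It states that for vectors $v_l\in\R^p$ there are weights $t_l\ge0$, at most $4p$ of them nonzero, with
\[
\sum_lv_lv_l^\T\preceq\sum_lt_lv_lv_l^\T\preceq9\sum_lv_lv_l^\T .
\]
Apply it to $v_l=(\ip{w_l,z^1}_+,\dots,\ip{w_l,z^n}_+,\norm{w_l})$. Let the nonzero rows of $U$ be the vectors $\sqrt{t_l}\,w_l$. Then $\fro U^2\le18r$, and the matrix $H$ with columns $(Uz^i)_+$ satisfies $H^\T H\succeq c(\log n)^{-5/2}I$. Take $V=[x^1\ \cdots\ x^n]H^\dagger$.
\end{proof}

We now build a network of depth $L$ that carries the code through its first $L-2$ layers, using $z=(z)_+-(-z)_+$:
\begin{equation}\label{eq:carry}
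W_1=\begin{bmatrix}Z\\-Z\end{bmatrix},\quad
W_2=\dots=W_{L-2}=\begin{bmatrix}I_r&-I_r\\-I_r&I_r\end{bmatrix},\quad
W_{L-1}=\begin{bmatrix}U&-U\end{bmatrix},\quad W_L=V .
\end{equation}
We halve each matrix that follows a linear activation, and pad with zeros to width $N$. This network fits the training set exactly, and
\[
\prod_\ell\fro{W_\ell}^2\le C^LnD(\log n)^{L+1/2}.
\]
Multiplying the layers by positive scalars with product one leaves the function unchanged. Choosing the scalars to equalize the Frobenius norms gives an interpolant $\theta^\circ$ with
\[
\norm{\theta^\circ}^2=L\Bigl(\prod_\ell\fro{W_\ell}^2\Bigr)^{1/L}\lesssim L(nD)^{1/L}\log^2n .
\]

\subsection{Step 3: Comparison}

If $\cL_\lambda(\theta)\le2\inf\cL_\lambda$, then $\frac\lambda2\norm\theta^2\le2\cL_\lambda(\theta^\circ)=\lambda\norm{\theta^\circ}^2$. So $\norm\theta^2\le2\norm{\theta^\circ}^2$, whatever the value of $\lambda>0$. By \eqref{eq:few}, the exponent in Lemma~\ref{lem:range} is at most
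\[
C'L(nD/\gamma^2)^{1/L}\log^2n\le\gamma s/4 .
\]
Lemma~\ref{lem:miss} completes the proof.\qed

\section{Conclusions and future directions}

\paragraph{Training beyond the stopping time.}
Weight decay has two effects on a deep ReLU network. Early in training it removes the random initial function, which makes the network robust. At the global minimum it limits the entropy of the outputs, which prevents generalization unless the sample is very large. We do not know whether gradient descent, run indefinitely, settles at an accurate local minimum or eventually loses its accuracy.

\paragraph{Adaptation to individual subspaces.}
The noise term in Corollary~\ref{cor:robust} is $\sigma\sqrt D$, whereas an estimator that knew the active subspace would achieve $\sigma\sqrt s$. This gap is not caused by the proof, since by \eqref{eq:uniform} the network follows the linear oracle. It remains open which training procedures attain $\sigma\sqrt s$, and whether the H\"older bound in Theorem~\ref{thm:gd}(b) can be improved to a Lipschitz bound.

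\appendix

\section{Supplementary lemmas for Theorem~\ref{thm:gd}}\label{app:init}

\begin{proof}[Proof of Lemma~\ref{lem:kernel}]
Let $(u,u')$ be centered Gaussians with standard deviations $b,b'$ and correlation $\rho$. The arc-cosine formulas~\cite{cho} give $\E(u)_+(u')_+=bb'\psi_1(\rho)/2$ and $\Pb\{u>0,u'>0\}=\psi_0(\rho)/2$, where
\[
\psi_0(\rho)=\psi_1'(\rho)=\frac12+\frac{\arcsin\rho}\pi,\qquad
\psi_1(\rho)=\frac1\pi+\frac\rho2+\sum_{p\ge2\text{ even}}b_p\rho^p .
\]
The series of $\arcsin$ gives $b_p\ge cp^{-5/2}$ with $c$ absolute. Both functions have nonnegative coefficients and equal $1$ at $\rho=1$. This proves the expansion of $\Theta$, with $\sum_pa_p=(L-1)2^{-\nu}$.

(i) The term $\Gamma_L$ of $\Theta$ has profile $2^{-\nu}\psi_1^{\circ\nu}$. Composing with $\psi_1$ on the outside reduces no coefficient by more than a factor $2$. So the coefficients of $\Gamma_L$, and hence those of $\Theta$, are at least $c$ times those of $\psi_1$.

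(ii) If $\nu=1$, the profile of $\Theta$ is $\bigl((L-2)\rho\psi_0(\rho)+\psi_1(\rho)\bigr)/2$, whose odd part is linear. If $\nu\ge2$, the coefficients of $\Theta$ are at least $c$ times those of $\psi_1\circ\psi_1$. For odd $p$, the term $b_{p+1}(1/\pi+\rho/2)^{p+1}$ contributes $b_{p+1}(p+1)2^{-p}/\pi\gtrsim3^{-p}$ to the coefficient of $\rho^p$.

(iii) Let $p$ be the least even integer with $p\ge\log(2n)/\tau$. By Gershgorin's theorem, the matrix of $p$th powers of the cosines is at least $I/2$. Its coefficient in either kernel is at least $cp^{-5/2}$, and all other terms are positive semidefinite.

(iv) Let $\omega$ be the angle between $y$ and $y'$. Since $\psi_1(\rho)\ge\rho$, angles do not increase from one layer to the next. Each factor in the profile of $\Theta$ is therefore within $O(\omega)$ of its value at $\omega=0$. Thus
\[
\norm{\Theta_y-\Theta_{y'}}_\cH^2\lesssim(\norm y-\norm{y'})^2+\norm y\norm{y'}\,\omega\lesssim\norm{y-y'} .\qedhere
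\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:init}]
We use polynomially many events in $N$, each of which fails with probability $O(e^{-cQ^2})$. Note that $Q/\sqrt N=Q^{-49}$. The bound $\opn{G_\ell}\le3$ is standard, since $m,d\le N$.

Let $u_\ell=G_\ell h_{\ell-1}$ and $\Lambda_\ell=\operatorname{diag}\phi_\ell'(u_\ell)$. For a unit vector $e\in\R^d$, put $b_L=e$ and $b_\ell=\Lambda_\ell G_{\ell+1}^\T b_{\ell+1}$. The blocks of $J_{\theta(0)}(y)^\T e$ are
\begin{equation}\label{eq:blocks}
\sqrt{m/N}\,b_1y^\T\qquad\text{and}\qquad b_\ell h_{\ell-1}^\T\quad(2\le\ell\le L).
\end{equation}
The same formula at $\vartheta\in\mathcal B$ gives $\opn{J_\vartheta(y)}\lesssim1$. From now on $e,e'$ are standard basis vectors, and primes mark quantities computed from $(y',e')$.

\emph{Forward pass.} Given the earlier layers, the coordinate pairs of $\sqrt N(u_\ell,u_\ell')$ are independent Gaussians. Their covariance is the Gram matrix of $h_{\ell-1}$ and $h_{\ell-1}'$. Since $\psi_1$ is Lipschitz, Bernstein's inequality and induction show that the Gram matrix of $h_\ell,h_\ell'$ is within $O(Q^{-49})$ of that given by $\Gamma_{\ell+1}$. In particular, $\norm{h_\ell}$ is bounded above and below by constants. Since $\psi_0$ is $\frac12$-H\"older, Hoeffding's inequality gives
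\[
\operatorname{tr}(\Lambda_\ell\Lambda_\ell')/N=\dot\Gamma_\ell(y,y')+O(Q^{-24}).
\]
Each coordinate of $f_0(y)$ is conditionally $\cN(0,\norm{h_{L-1}}^2/m)$, so $\norm{f_0(y)}\lesssim Q\sqrt d$.

\emph{Backward pass.} We claim that for $\ell\le L-1$,
\begin{equation}\label{eq:back}
\ip{b_\ell,b_\ell'}=\ip{b_{\ell+1},b_{\ell+1}'}\operatorname{tr}(\Lambda_\ell\Lambda_\ell')/N+O(Q^{-49}).
\end{equation}
For $\ell=L-1$ this is Bernstein's inequality, because $G_L$ is independent of $\Lambda_{L-1}$ and $\Lambda_{L-1}'$.

For $\ell<L-1$, let $P$ project onto the span of $h_\ell$ and $h_\ell'$. Let $G''$ be an independent copy of $G_{\ell+1}$, and put $\bar G=G_{\ell+1}(I-P)+G''P$. The matrix $\bar G$ is Gaussian and is independent of $G_{\ell+1}P$ and the other layers. These determine $\Lambda_\ell$, $\Lambda_\ell'$, $b_{\ell+1}$ and $b_{\ell+1}'$. So Bernstein's inequality gives \eqref{eq:back} with $\bar G$ in place of $G_{\ell+1}$.

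The replacement changes $G_{\ell+1}^\T b_{\ell+1}$ by $P(G_{\ell+1}-G'')^\T b_{\ell+1}$. This vector is the image of $G_L^\T e$ under a matrix that is independent of $G_L$, has rank at most two, and has norm $O(1)$. Its norm is therefore $O(Q^{-49})$. The same holds for the primed vectors, which proves \eqref{eq:back}. The same independence from $G_L$ gives $\norm{G_{\ell+1}^\T b_{\ell+1}}_\infty\lesssim Q/\sqrt N$.

By \eqref{eq:blocks} and \eqref{eq:back}, every entry of $J_{\theta(0)}(y)J_{\theta(0)}(y')^\T-\Theta(y,y')I_d$ is $O(Q^{-24})$. Since $d\le Q$, its operator norm is $O(Q^{-23})$.

\emph{Perturbation.} Let $\omega=Q^{-40}$, and let tildes mark quantities computed at $\vartheta\in\mathcal B$. The operator norm bounds give $\norm{\tilde u_\ell-u_\ell}+\norm{\tilde h_\ell-h_\ell}\lesssim\omega$. The $j$th diagonal entries of $\tilde\Lambda_\ell$ and $\Lambda_\ell$ can differ only if
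\[
|u_{\ell,j}|\le\omega^{2/3}/\sqrt N\qquad\text{or}\qquad|\tilde u_{\ell,j}-u_{\ell,j}|\ge\omega^{2/3}/\sqrt N .
\]
The first condition does not involve $\vartheta$, and by Hoeffding's inequality it holds for $O(N\omega^{2/3})$ indices. The second holds for $O(N\omega^{2/3})$ indices by the bound on $\norm{\tilde u_\ell-u_\ell}$. Hence
\[
\norm{(\tilde\Lambda_\ell-\Lambda_\ell)G_{\ell+1}^\T b_{\ell+1}}\lesssim Q\omega^{1/3}\le Q^{-12}.
\]
Downward induction gives $\norm{\tilde b_\ell-b_\ell}\lesssim Q^{-12}$. By \eqref{eq:blocks},
\[
\opn{J_\vartheta(y)-J_{\theta(0)}(y)}\lesssim\sqrt d\,Q^{-12}\le Q^{-11},
\]
and likewise at $y'$. This completes the proof.
\end{proof}

\section{Auxiliary results on global minimizers}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Carry the vector $(AR)^\dagger y\in\R^D$ through all hidden layers as in \eqref{eq:carry}, and apply $R$ in the last layer. This realizes $\Worc$ with squared norm at most $4LD$. So a global minimizer has $\norm\theta^2\le4LD$, and its mean squared training error is at most $4LD\lambda$. Also $\range(W_L)\subseteq\cS$, since otherwise projecting $W_L$ onto $\cS$ would lower the loss.

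We use two published bounds. Consider scalar networks \eqref{eq:net} on bounded inputs with $\fro{W_\ell}\le M_\ell$. Their worst-case Rademacher complexity satisfies $\mathfrak R\lesssim n^{-1/2}\prod_\ell M_\ell$ \cite[Theorem 1]{grs}. Next, consider a nonnegative loss that is bounded and has bounded second derivative. With probability at least $1-\delta$, uniformly over a class of complexity $\mathfrak R$, the risk is at most twice the empirical risk plus $C(\mathfrak R^2\log^3n+\log(1/\delta)/n)$ \cite[Theorem 1]{sst}.

Apply these bounds with the loss $\varphi(u)=u^2/(1+u^2)$ to each coordinate in an orthonormal basis $e_1,\dots,e_D$ of $\cS$. Take $M_\ell^2=4LD$ for $\ell<L$, and take a union bound over the coordinates and over $M_L=1,2,4,\dots$ up to $4\sqrt{LD}$. For coordinate $a$, use the least such $M_L$ with $M_L\ge\norm{W_L^\T e_a}$. The squares of these values sum to at most $D+4\fro{W_L}^2\lesssim D$. Therefore
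\[
\sum_{a=1}^D\E\,\varphi\bigl(\ip{e_a,f_\theta(Ax)-x}\bigr)\lesssim\lambda D+\frac{D^L\log^3n+D\log(D/\delta)}n .
\]
The claim follows from $\min\{1,\sum_au_a^2\}\le2\sum_a\varphi(u_a)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ext}]
Constants are absolute, and we assume \eqref{eq:incoh}.

(i) Let $y=y^j+\epsilon$ with $\norm\epsilon\le0.1$. Then $\ip{y^j,y}>3/4$, and $\ip{y^i,y}<1/2$ for $i\ne j$. The first two layers can therefore compute the index
\[
j=\sum_i4i\bigl[(\ip{y^i,y}-\tfrac12)_+-(\ip{y^i,y}-\tfrac34)_+\bigr],
\]
with squared Frobenius norms $O(n)$ and $O(n^3)$. Each middle layer passes this positive number on with a single weight equal to $1$. With the convention $x^0=x^{-1}=0$, the last two layers compute
\[
x^j=\sum_{i=1}^n(x^i-2x^{i-1}+x^{i-2})(j-i+1)_+,
\]
each with squared norm $O(n)$. Rebalancing the layers, and rescaling the biases accordingly, gives a network with zero data term and $\norm{\theta^\circ}^2\lesssim Ln^{6/L}$. Conclude as in Step 3 of Section~\ref{sec:min}.

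(ii) Take $Z,U,V$ from Lemma~\ref{lem:code}, and let the columns of $E$ be an orthonormal basis of the span of the $x^i$. The input layer writes $Zy/n$ into the first $r$ coordinates. Each of the first $M-1$ blocks multiplies these coordinates by $n^{4/(M-1)}$. Using $z=(z)_+-(-z)_+$, this costs at most $4rn^{4/(M-1)}$ per block, and the code becomes $n^3Zy$.

The last block has inner matrix $U/n$ and outer matrix $E^\T V/n$, and writes into unused coordinates. On input $y^i$ it writes $nE^\T x^i$. The output layer applies $E/n$ to those coordinates. This network fits the training set, and
\[
\norm{\theta^\circ}^2\lesssim Mn^{4/(M-1)}\log n .
\]

For the covering bound, use the proof of Lemma~\ref{lem:range} with $\varepsilon=M^{-1/2}$. The branch $h\mapsto V_\ell(U_\ell h)_+$ maps a ball of radius $\rho$ into $\exp\bigl(CM(\fro{U_\ell}^2+\fro{V_\ell}^2)\bigr)$ balls of radius $\rho/M$. The whole block maps it into as many balls of radius $(1+1/M)\rho$. For the two linear layers take $\varepsilon^2=\gamma/6$. The final radius is at most $2(1+1/M)^M\gamma/6\le\gamma$. When $\norm\theta^2\le2\norm{\theta^\circ}^2$, the logarithm of the number of balls is at most
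\[
C'(M+1/\gamma)\norm{\theta^\circ}^2\le\gamma s/4 .
\]
Lemma~\ref{lem:miss} completes the proof.
\end{proof}

\end{document}
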